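\documentclass[journal,11pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Subset Privacy with a Growing Urn: A Sharp Threshold for the Normality of Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under subset privacy, each individual reports a random set of categories that contains the true one. Wang and Ding showed that the maximum likelihood estimator (MLE) of the population distribution is asymptotically normal when the design and the number of categories $p$ are fixed. We let the design, the population, and $p$ vary with the sample size $n$. Under a leverage condition and a boundary condition, we give a necessary and sufficient criterion for all linear functionals of the MLE to keep their classical normal limit. In particular, the limit holds for every design once $\kappa=o(n^{3/4})$, where $\kappa/n$ is the largest relative Cram\'er--Rao variance of a category. This cannot be improved: for a design with two-element reports and $\kappa\asymp p$, the limit holds when $p=o(n^{3/4})$ and fails when $p\asymp n^{3/4}$. We also construct an estimator that has the classical limit for every design once $\kappa\ln n=o(n)$. For estimators taking values in the simplex, this condition is optimal up to the logarithm.
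\end{abstract}

\begin{IEEEkeywords}
Asymptotic normality, Categorical data, High dimension, Local privacy, Maximum likelihood.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} sensitive attributes, such as a diagnosis, an occupation, or a place of residence, have a large number of categories. An analyst who receives only privatized reports of such an attribute still needs confidence intervals for population proportions. These intervals usually rest on a normal approximation, so it matters how many categories the approximation can tolerate.

This paper studies the question under \textit{subset privacy}, introduced by Wang and Ding~\cite{WD}. The value $X\in\{1,\ldots,p\}$ is replaced by a random set $A$ that reveals only the event $X\in A$. In the missing-data literature this property is called coarsening at random~\cite{HR}. The central estimation result of~\cite{WD}, Theorem~3 there, states that the maximum likelihood estimator (MLE) is asymptotically normal with the inverse Fisher information as its covariance. It concerns a fixed design and a fixed $p$. For growing $p$, Theorem~6 of~\cite{WD} gives the consistency of a moment estimator under one design. The MLE is not covered, and an experiment in that paper shows that it can then be non-normal.

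Several lines of work bear on the problem. Subset data follow a mixture model with $p$ known components. For such models, error bounds for the MLE in high dimensions were proved in~\cite{DS,BBSW}. Bing, Bunea, and Niles-Weed~\cite{BBN} obtained a normal limit for a one-step correction of the MLE, allowing zero weights and estimated components, with the number of components fixed. In growing dimension, normality of an MLE typically requires $p=o(n^{1/2})$, as Portnoy~\cite{Por} showed for exponential families. Larger dimensions are known to be admissible in linear regression~\cite{Mam}. The closest general result that we know is due to Lin, Su, Mou, Ding, and Wainwright~\cite{Lin}. They expand smooth $Z$-estimators for $p\ll n^{2/3}$, up to logarithms, identify the bias of order $1/n$, and show that the jackknife removes it. Their constants depend on sub-exponential norms of the score, which grow with $p$ for designs such as the following one.

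\begin{example}[Families of five colors]\label{ex}
An urn contains $p=5k$ equally likely colors, divided into $k$ families of five. Label the colors of a family $1,\ldots,5$. An individual reports one of the pairs
\[
\{1,2\},\quad \{3,4\},\quad \{2,3\},\quad \{1,4\},\quad \{1,5\},\quad \{2,5\}
\]
from the family of the true color. These pairs carry the weights $\frac14,\frac34,\frac14,\frac14,\frac12,\frac12$, and each pair containing the true color is reported with probability equal to its weight. We will see that the classical limit of the MLE holds for $p=o(n^{3/4})$ and fails at $p\asymp n^{3/4}$. The failure occurs although every color is drawn about $n^{1/4}$ times and the MLE lies in the interior of the simplex.
\end{example}

We make three contributions. First, we find the limiting distance between the law of the MLE and its normal approximation, for arbitrary sequences of designs and populations satisfying a leverage condition and a boundary condition. The conditions allow $p$ to be as large as $n^{1-\gamma}$ for any $\gamma>0$. The distance is determined by a bias vector whose leading term is explicit. Second, we deduce a sufficient condition with exponent $3/4$ that is valid for every design, and we show that Example~\ref{ex} attains it with no logarithmic gap. Finally, we give an estimator that is normal with the efficient variance for every design under a nearly minimal condition. It succeeds in Example~\ref{ex} where the MLE fails.

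Section~\ref{sec_form} sets up the model. Section~\ref{sec_est} states the results, and Section~\ref{sec_con} discusses their scope. All proofs are in the Appendix.

\section{Subset Privacy with a Growing Alphabet}\label{sec_form}

\textbf{Notation}. Write $[p]=\{1,\ldots,p\}$, $d=p-1$, and $\mathcal K$ for the probability simplex in $\R^p$. The indicator vector of $a\subseteq[p]$ is $\one_a$, the all-one vector is $\one$, and $y(a)=\one_a^\T y$. The symbol $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix, $\preceq$ is the positive semidefinite order, and $\Phi$ is the standard normal distribution function. The sample mean of a function $g$ is $\P_ng$ or $\bar g$.

\subsection{Formulation}

\begin{definition}[Conditional design~\cite{WD}]
A design is a family of weights $\mu_a\ge0$, $a\subseteq[p]$, with $\sum_a\mu_a\one_a=\one$ and $\mu_a=0$ for $|a|<2$. Given $X=j$, each set $a\ni j$ is reported with probability $\mu_a$.
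\end{definition}

If $X$ has distribution $w\in\mathcal K$, then $\P(A=a)=\mu_aw(a)$. We observe i.i.d.\ reports $A_1,\ldots,A_n$. The MLE $\widehat w$ is any maximizer of $y\mapsto\sum_i\ln y(A_i)$ over $\mathcal K$. Limits are taken as $n\to\infty$, and $p$, $\mu$, and $w$ may depend on $n$. Sums and maxima over $a$ run over the sets with $\mu_a>0$. The following is assumed throughout.

\begin{assumption}[Identifiability]\label{as_id}
The vectors $\one_a$ with $\mu_a>0$ span $\R^p$, and $w_j>0$ for all $j$.
\end{assumption}

Since $\sum_a\mu_a\one_a=\one$, the first part is equivalent to the identifiability condition of~\cite{WD}. For a positive vector $y$, let
\[
M(y)=\sum_a\frac{\mu_a\one_a\one_a^\T}{y(a)} .
\]
This matrix is positive definite, and $M(y)y=\one$. With $B=(I_d,-\one)^\T$, the Fisher information of $(w_1,\ldots,w_d)$ is $\mathcal I=B^\T M(w)B$. The covariance in~\cite[Theorem~3]{WD} is
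\begin{equation}\label{eq_Sigma}
\Sigma=B\mathcal I^{-1}B^\T=M(w)^{-1}-ww^\T .
\end{equation}
The second equality follows by writing $M(w)$ in the basis formed by $w$ and the columns of $B$, using $B^\T M(w)w=0$ and $w^\T M(w)w=1$.

\subsection{Quantification of normality}

\begin{definition}[Efficient normality]
For a nonconstant $f\in\R^p$ and an estimator $\check w$, let $\sigma_f^2=f^\T\Sigma f$ and
\[
S_f(\check w)=\frac{\sqrt n\,f^\T(\check w-w)}{\sigma_f},\qquad
D_n(\check w)=\sup_f\sup_{x\in\R}\bigl|\P(S_f(\check w)\le x)-\Phi(x)\bigr| .
\]
The estimator is \textit{efficiently normal} if $D_n(\check w)\to0$.
\end{definition}

For the MLE in a fixed model, this is the conclusion of~\cite[Theorem~3]{WD}. Put
\[
z(a)=\frac{\mathcal I^{-1/2}B^\T\one_a}{w(a)},\qquad
v_j=\frac{\mathcal I^{-1/2}B^\T\one_{\{j\}}}{w_j},\qquad
u_f=\frac{\mathcal I^{-1/2}B^\T f}{\sigma_f}.
\]
The standardized score $Z=z(A)$ satisfies $\E Z=0$ and $\E ZZ^\T=I_d$. The vector $u_f$ ranges over all unit vectors of $\R^d$.

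\begin{definition}[Leverage and relative variance]
Let
\[
\lambda=\max_a\norm{z(a)}^2=\max_a\frac{\one_a^\T\Sigma\one_a}{w(a)^2},\qquad
\kappa_j=\norm{v_j}^2=\frac{\Sigma_{jj}}{w_j^2},\qquad \kappa=\max_j\kappa_j .
\]
\end{definition}

We have $d\le\lambda\le\kappa$, because $\E\norm Z^2=d$ and each $z(a)$ is a convex combination of the $v_j$. If $\check w\in\mathcal K$ and $f=\one_{\{j\}}$, then $S_f(\check w)\ge-\sqrt{n/\kappa_j}$. Hence an estimator that lies in $\mathcal K$ with probability tending to one can be efficiently normal only if
\begin{equation}\label{eq_nec}
\kappa=o(n).
\end{equation}

Let $V$ be the span of the functions $a\mapsto y(a)/w(a)$, $y\in\R^p$, in the $L_2$ space of the law of $A$. The constant $1$ and the coordinates of $z$ form an orthonormal basis of $V$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and its complement, applied entrywise to arrays.

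\begin{definition}[Bias coefficient]
Let $G=\Pi^\perp(ZZ^\T)$, and define $\beta=\E(G^2Z)\in\R^d$.
\end{definition}

\section{Parameter Estimation in High Dimensions}\label{sec_est}

\subsection{MLE and its limiting distribution}

We use two quantitative forms of~\eqref{eq_nec}. The first limits the influence of a single report.

\begin{assumption}[Leverage]\label{as_lev}
There is a constant $\gamma\in(0,1)$ such that $\lambda\le n^{1-\gamma}$ for all large $n$.
\end{assumption}

The second keeps the estimator away from the faces of the simplex. It holds if $\kappa\ln p=o(n)$.

\begin{assumption}[Distance from the boundary]\label{as_bd}
There is a constant $c\in(0,1/2)$ such that $\sum_{j=1}^p\exp(-cn/\kappa_j)\to0$.
\end{assumption}

\begin{theorem}[Limiting distribution]\label{thm_main}
Under Assumptions~\ref{as_id}--\ref{as_bd}, there are deterministic vectors $b_n\in\R^d$ such that, for all large $n$ and every $\eta>0$,
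\begin{equation}\label{eq_bias}
\Bigl\lVert b_n+\frac{\beta}{n^2}\Bigr\rVert\le C_{\gamma,\eta}\frac{\sqrt d\,\lambda^{5/2+\eta}}{n^3},
\end{equation}
and the following hold.
\begin{enumerate}
\item[(i)] If $\sqrt n\norm{b_n}$ is bounded, then $\P(S_f(\widehat w)\le x)-\Phi(x-\sqrt n\,u_f^\T b_n)\to0$ uniformly in $f$ and $x$.
\item[(ii)] If $\sqrt n\norm{b_n}\to\infty$ and $u_f=b_n/\norm{b_n}$, then $S_f(\widehat w)\to\infty$ in probability.
\end{enumerate}
In all cases,
\begin{equation}\label{eq_D}
D_n(\widehat w)=2\Phi\bigl(\sqrt n\norm{b_n}/2\bigr)-1+o(1).
\end{equation}
Thus the MLE is efficiently normal if and only if $\sqrt n\norm{b_n}\to0$.
\end{theorem}

The vector $b_n$ is given by a finite recursion in Appendix~\ref{app_root}. For a fixed model that is linear in its parameter, the absence of a bias of order $1/n$ is classical~\cite{Amari}, and so are calculations of the bias of order $1/n^2$~\cite{SB}. The work in Theorem~\ref{thm_main} is to control all orders uniformly over designs.

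\begin{corollary}[Asymptotic normality]\label{cor_main}
Under Assumptions~\ref{as_id}--\ref{as_bd}:
\begin{enumerate}
\item[(a)] The MLE is efficiently normal if $p\lambda^3=o(n^3)$.
\item[(b)] If $\gamma>1/6$, it is efficiently normal if and only if $\norm\beta=o(n^{3/2})$.
\end{enumerate}
Under Assumption~\ref{as_id} alone:
\begin{enumerate}
\item[(c)] The MLE is efficiently normal if $\kappa=o(n^{3/4})$.
\end{enumerate}
\end{corollary}

The uniform design of~\cite{WD} gives equal weight to all sets with $2\le|a|\le p-2$. For this design, Theorem~6 of~\cite{WD} proves $L_1$ consistency of the moment estimator when $p^2\ln p=o(n)$. If no category is very rare, the same growth condition gives the limiting distribution of the MLE.

\begin{corollary}[Uniform design]\label{cor_unif}
Use the uniform design with $p\ge4$. If $\min_jw_j\ge c_0/p$ for a constant $c_0>0$, and $p^2\ln p=o(n)$, then the MLE is efficiently normal.
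\end{corollary}

\subsection{Sharpness of the threshold}

\begin{theorem}[Phase transition]\label{thm_sharp}
In Example~\ref{ex}, $\lambda\asymp\kappa\asymp p$ and $\norm\beta=72\sqrt3\,p^2/3125$. If $p\le n^{1-\gamma}$ for a constant $\gamma>0$ and $p/n^{3/4}\to s\in[0,\infty]$, then
\[
D_n(\widehat w)\to2\Phi\Bigl(\frac{36\sqrt3}{3125}\,s^2\Bigr)-1 .
\]
\end{theorem}

Consequently, $o(\cdot)$ cannot be replaced by $O(\cdot)$ in part (a) or (c) of Corollary~\ref{cor_main}.

\subsection{One-step estimator beyond the threshold}

For a positive vector $y$, let
\[
\phi_y(a)=M(y)^{-1}\one_a/y(a).
\]
Averaging $\phi_y$ over the data performs one Fisher scoring step from $y$. The result is unbiased for every fixed $y$, a known feature of models that are linear in the parameter~\cite{BKRW}. We need a starting point with small relative error in every coordinate. We obtain one by repeatedly tightening an upper confidence bound on $w$, using the median of means~\cite{NY}. The final step uses cross-fitting~\cite{Schick}.

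Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For large $n$, put $m=\lceil\log_2\ln n\rceil$, $g=\lceil24\ln n\rceil$, and $n_s=\lfloor n/(5gs^2)\rfloor$. In each half, start from $y^{(m)}=\one$ and repeat the following for $s=m,\ldots,1$. Take $g$ disjoint unused groups of $n_s$ reports. Let $x_j$ be the median of the $g$ group means of the $j$-th coordinate of $\phi_{y^{(s)}}$, and set
\begin{equation}\label{eq_update}
y_j^{(s-1)}=\max(x_j,0)+2\sqrt{\bigl(M(y^{(s)})^{-1}\bigr)_{jj}/n_s},\qquad j\in[p].
\end{equation}
This uses at most $\pi^2n/30$ reports of the half. Finally, let $y[i]$ be the vector $y^{(0)}$ computed from the half that does not contain $A_i$, and define
\[
\widetilde w=\frac1n\sum_{i=1}^n\phi_{y[i]}(A_i).
\]

\begin{theorem}[Efficiency for every design]\label{thm_one}
Under Assumption~\ref{as_id}, if $\kappa\ln n=o(n)$, then $\widetilde w$ is efficiently normal. Moreover, $\max_j|\widetilde w_j/w_j-1|\to0$ in probability and $\P(\widetilde w\in\mathcal K)\to1$.
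\end{theorem}

By~\eqref{eq_nec}, the condition is optimal up to the factor $\ln n$. In Example~\ref{ex} it reads $p\ln n=o(n)$. The matrix $\Sigma$ is increasing and homogeneous of degree one in $w$, by its first expression in~\eqref{eq_Sigma}. So evaluating $\sigma_f$ at $\widetilde w$ gives asymptotically valid confidence intervals.

\section{Conclusion and Further Remarks}\label{sec_con}

We extended the normality theorem for the MLE under subset privacy to growing alphabets and varying designs. The best condition in terms of $\kappa$ that serves all designs is $\kappa=o(n^{3/4})$. The obstruction is a bias of order $1/n^2$, and a suitably initialized one-step estimator avoids it.

The proofs of Theorems~\ref{thm_main} and~\ref{thm_one} and of Corollary~\ref{cor_main} use only that the vectors $\one_a$ are nonnegative, span $\R^p$, and satisfy $\sum_a\mu_a\one_a=\one$. They therefore apply to any known identifiable channel with finitely many outputs, including locally differentially private ones, when $\mu_a\one_a$ is replaced by $(\P(A=a\mid X=j))_{j\in[p]}$.

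Some cases remain open. We do not describe the MLE when $\lambda=n^{1-o(1)}$ or when the nonnegativity constraints are active. We also do not know whether the logarithm in Theorem~\ref{thm_one} is needed.

\appendices

\section{An Approximate Root of the Likelihood Equation}\label{app_root}

\subsection{Preliminaries}

Write $Z_i=z(A_i)$, $\Xi=\P_nZZ^\T-I_d$, and $\eps=\sqrt{\lambda/n}$. Parameterize the simplex by $w+B\mathcal I^{-1/2}t$. The feasible set and the normalized log-likelihood ratio become
\[
\mathcal C=\{t\in\R^d:v_j^\T t\ge-1\text{ for all }j\},\qquad L(t)=\P_n\ln(1+Z^\T t).
\]
The MLE corresponds to a maximizer $\widehat t$ of the concave function $L$ on $\mathcal C$, and $S_f(\widehat w)=\sqrt n\,u_f^\T\widehat t$. For $t\in\mathcal C$, the variable $Z^\T t$ is centered and at least $-1$, so $\E|Z^\T t|\le2$. Hence $\norm t^2=\E(Z^\T t)^2\le2\sqrt\lambda\norm t$, which gives
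\begin{equation}\label{eq_diam}
\norm t\le2\sqrt\lambda\qquad\text{for all }t\in\mathcal C.
\end{equation}

Let $Z_1',\ldots,Z_n'$ be an independent copy of the sample. For a statistic $F$, let $F^{(i)}$ be its value when $Z_i$ is replaced by $Z_i'$, and let $\Delta_iF=F^{(i)}-F$. If $F$ is a vector, $\Delta F$ is the matrix with columns $\Delta_1F,\ldots,\Delta_nF$. We use three standard facts.

\begin{enumerate}
\item \textit{Moment Efron--Stein inequality}, a consequence of~\cite[Theorem~2]{BBLM} and Jensen's inequality. For real $F$ and $q\ge2$, with an absolute constant $C$,
\[
\norm{F-\E F}_{L_q}\le C\sqrt q\,\Bigl\lVert\Bigl(\sum_i(\Delta_iF)^2\Bigr)^{1/2}\Bigr\rVert_{L_q}.
\]
\item \textit{Bernstein's inequality}~\cite[Theorem~1.4]{Tropp}. For independent centered symmetric $k\times k$ matrices with $\norm{X_i}\le b$ and $\norm{\sum_i\E X_i^2}\le v$,
\[
\P\Bigl(\Bigl\lVert\sum_iX_i\Bigr\rVert\ge x\Bigr)\le2k\exp\Bigl(-\frac{x^2}{2v+2bx/3}\Bigr).
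\]
\item \textit{Berry--Esseen theorem}. Since $\E|u^\T Z|^3\le\sqrt\lambda$ for every unit vector $u$,
\begin{equation}\label{eq_BE}
\sup_x\bigl|\P(\sqrt n\,u^\T\bar Z\le x)-\Phi(x)\bigr|\le C\eps .
\end{equation}
\end{enumerate}

For a nonnegative random variable $F$, write $F\prec x$ if $\norm F_{L_q}\le Cn^\eta x$ for every $q\ge1$ and $\eta>0$. Here $C$ may depend on $q$, $\eta$, and the order of the expansion below, but it must be uniform over all models and all $n\ge\lambda$. This relation is preserved by finite sums and, by H\"older's inequality, by finite products. It is also preserved by maxima of $O(n)$ variables with common constants, as one sees by taking $q$ large. By Markov's inequality, $F\prec x$ implies $\P(F>n^\eta x)=O(n^{-q})$ for all $\eta,q>0$.

Bernstein's inequality with $b=\lambda$ and $v=n\lambda$ gives $\P(\norm\Xi\ge x\eps)\le2d\exp(-x^2/(2+x))$. As $d\le\lambda\le n$, we get $\norm\Xi\prec\eps$.

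\subsection{A centered expansion}

We solve $\nabla L=0$ order by order, removing the mean at each order. Set $W_1=Y_1=\bar Z$, and for $k\ge2$,
\begin{equation}\label{eq_rec}
W_k=-\Xi Y_{k-1}+\sum_{r=2}^k(-1)^r\sum_{k_1+\cdots+k_r=k}\P_n\Bigl[Z\prod_{s=1}^rZ^\T Y_{k_s}\Bigr],\qquad Y_k=W_k-\E W_k,
\end{equation}
where the $k_s$ are positive integers. For an integer $K\ge4$, define
\[
Y=\sum_{k=1}^KY_k,\qquad b_n=\sum_{k=1}^K\E W_k .
\]
Theorem~\ref{thm_main} uses $K=\lceil4/\gamma\rceil$.

\begin{lemma}\label{lem_exp}
For each $k$, uniformly over deterministic unit vectors $u$,
\[
|u^\T Y_k|\prec\eps^{k-1}/\sqrt n,\qquad \max_i|Z_i^\T Y_k|\prec\eps^k,\qquad \norm{W_k}\prec\eps^{k-1}\sqrt{d/n}.
\]
Moreover, on the event $\max_i|Z_i^\T Y|\le1/2$ we have $\nabla L(Y)=b_n+R$, where $R$ (set to zero off this event) satisfies $\norm R\prec\eps^{K+1}$.
\end{lemma}

\begin{IEEEproof}
Let $\Xi'$ be the analogue of $\Xi$ for the second sample, and let $\tau^2=1+\norm\Xi+\norm{\Xi'}$, so that $\tau\prec1$. The matrices $(Z_1,\ldots,Z_n)$ and $(Z_1',\ldots,Z_n')$ have norms at most $\tau\sqrt n$. With $\norm h_n^2=\P_nh^2$, it follows that
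\begin{equation}\label{eq_frame}
\norm{\P_n[Zh(Z)]}\le\tau\norm h_n,\qquad \norm{Z^\T y}_n\le\tau\norm y
\end{equation}
for all functions $h$ and vectors $y$. We prove by induction that
\begin{equation}\label{eq_ind}
\norm{\Delta Y_k}\prec\eps^{k-1}/\sqrt n .
\end{equation}
For $k=1$, the left side is at most $2\tau/\sqrt n$.

\textit{Consequences of~\eqref{eq_ind} for a given $k$.}
Since $\sum_i(u^\T\Delta_iY_k)^2\le\norm{\Delta Y_k}^2$ and $\E Y_k=0$, the Efron--Stein inequality gives $|u^\T Y_k|\prec\eps^{k-1}/\sqrt n$. Applying this to each coordinate gives $\norm{Y_k}\prec\eps^{k-1}\sqrt{d/n}$. Let $\mathcal Z=\{Z_i,Z_i':i\le n\}$ and
\[
m_k=\max_{z\in\mathcal Z}|z^\T Y_k|+\sqrt\lambda\norm{\Delta Y_k}.
\]
The vector $Z_i'$ is independent of $Y_k$. The vector $Z_i$ is independent of $Y_k^{(i)}$, which has the law of $Y_k$. Conditioning on these vectors, whose norms are at most $\sqrt\lambda$, yields $|Z_i'^\T Y_k|\prec\eps^k$ and $|Z_i^\T Y_k^{(i)}|\prec\eps^k$. Also, $|Z_i^\T Y_k|\le|Z_i^\T Y_k^{(i)}|+\sqrt\lambda\norm{\Delta Y_k}$. Therefore $m_k\prec\eps^k$. By the definition of $m_k$, for all $z\in\mathcal Z$,
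\begin{equation}\label{eq_mk}
|z^\T Y_k|\le m_k,\qquad \max_i|z^\T Y_k^{(i)}|\le m_k,\qquad \sum_i(z^\T\Delta_iY_k)^2\le m_k^2 .
\end{equation}

\textit{Induction step.}
Assume~\eqref{eq_ind} for all indices below $k$. Since $\Delta Y_k=\Delta W_k$, it suffices to treat each term of~\eqref{eq_rec}. First,
\[
\Delta_i(\Xi Y_{k-1})=\Xi\,\Delta_iY_{k-1}+n^{-1}(Z_i'Z_i'^\T-Z_iZ_i^\T)Y_{k-1}^{(i)} .
\]
Thus $\norm{\Delta(\Xi Y_{k-1})}\le\norm\Xi\norm{\Delta Y_{k-1}}+2\tau m_{k-1}/\sqrt n\prec\eps^{k-1}/\sqrt n$.

Next, consider $U=\P_n[Zh(Z)]$ with $h(z)=\prod_{s=1}^rz^\T Y_{k_s}$ and $\sum_sk_s=k$. For any unit vector $x\in\R^n$,
\begin{equation}\label{eq_DU}
(\Delta U)x=\P_n\Bigl[Z\sum_ix_i(h^{(i)}-h)(Z)\Bigr]+\frac1n\sum_ix_i\bigl\{Z_i'h^{(i)}(Z_i')-Z_ih^{(i)}(Z_i)\bigr\}.
\end{equation}
The second term has norm at most $2\tau n^{-1/2}\prod_sm_{k_s}$. In the first term, expand the product to get $\sum_ix_i(h^{(i)}-h)=\sum_{\emptyset\ne J\subseteq[r]}h_J$, where
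\[
h_J(z)=\Bigl(\sum_ix_i\prod_{s\in J}z^\T\Delta_iY_{k_s}\Bigr)\prod_{s\notin J}z^\T Y_{k_s}.
\]
Fix $l\in J$ and $z\in\mathcal Z$. If $J=\{l\}$, then $|h_J(z)|\le|z^\T(\Delta Y_{k_l})x|\prod_{s\ne l}m_{k_s}$. If $|J|\ge2$, apply the Cauchy--Schwarz inequality to the sum over $i$ and use the last bound in~\eqref{eq_mk}. This gives
\[
|h_J(z)|\le\Bigl(\sum_ix_i^2(z^\T\Delta_iY_{k_l})^2\Bigr)^{1/2}\prod_{s\ne l}m_{k_s}.
\]
In both cases, \eqref{eq_frame} and $\norm{\Delta_iY_{k_l}}\le\norm{\Delta Y_{k_l}}$ imply
\[
\norm{\P_n[Zh_J(Z)]}\le\tau\norm{h_J}_n\le\tau^2\norm{\Delta Y_{k_l}}\prod_{s\ne l}m_{k_s}\prec\eps^{k-1}/\sqrt n .
\]
The final bounds on both terms of~\eqref{eq_DU} do not depend on $x$. This proves~\eqref{eq_ind}, and with it the first two claims of the lemma. The third follows from $\norm{\Xi Y_{k-1}}\le\norm\Xi\norm{Y_{k-1}}$ and $\norm U\le\tau^2\norm{Y_{k_1}}\prod_{s\ge2}m_{k_s}$.

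\textit{The remainder.}
Expanding $1/(1+Z^\T Y)$ gives
\[
\nabla L(Y)=-Y+\bar Z-\Xi Y+\sum_{r=2}^K(-1)^r\P_n[Z(Z^\T Y)^r]+\P_n\Bigl[\frac{Z(-Z^\T Y)^{K+1}}{1+Z^\T Y}\Bigr].
\]
Substitute $Y=\sum_kY_k$ in the third and fourth terms. Together with $\bar Z$, the terms appearing in~\eqref{eq_rec} for $k\le K$ add up to $\sum_{k\le K}W_k=Y+b_n$. By~\eqref{eq_frame}, what is left satisfies
\[
\norm R\le\norm\Xi\norm{Y_K}+\tau\sum_{r=2}^K\ \sum_{\substack{k_1,\ldots,k_r\le K\\k_1+\cdots+k_r>K}}\prod_sm_{k_s}+2\tau\Bigl(\sum_{k\le K}m_k\Bigr)^{K+1}\prec\eps^{K+1}.
\]
\end{IEEEproof}

\subsection{From an approximate root to the MLE}

\begin{lemma}\label{lem_loc}
Suppose that the closed ball with center $y$ and radius $r$ lies in $\mathcal C$, and that
\[
\omega:=\norm\Xi+\max_i|Z_i^\T y|+r\sqrt\lambda\le1/10 .
\]
Let $g=\nabla L(y)$.
\begin{enumerate}
\item[(a)] If $\norm g<r/4$, then $\nabla L(\widehat t)=0$ and $\norm{\widehat t-y-g}\le8\omega\norm g$.
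\item[(b)] For every unit vector $u$, $g^\T(\widehat t-y)\ge r\,u^\T g-r^2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
On the ball, $|Z_i^\T t|\le\omega$ for all $i$. So the eigenvalues of $-\nabla^2L(t)=\P_n[ZZ^\T/(1+Z^\T t)^2]$ lie between $(1-\omega)/(1+\omega)^2$ and $(1+\omega)/(1-\omega)^2$. They are therefore within $4\omega<1/2$ of $1$.

For (a), on the bounding sphere we have $L(t)\le L(y)+r\norm g-r^2/4<L(y)$. By concavity, $\widehat t$ lies in the open ball. Thus $0=\nabla L(\widehat t)=g-H(\widehat t-y)$, where $H$ is an average of negative Hessians and $\norm{H^{-1}-I_d}\le8\omega$.

For (b), concavity and Taylor's formula give $g^\T(\widehat t-y)\ge L(\widehat t)-L(y)\ge L(y+ru)-L(y)\ge r\,u^\T g-r^2$.
\end{IEEEproof}

\section{The Bias Vector}\label{app_bias}

We first identify the leading term of $b_n$ in a fixed model, where no uniformity is needed. We then make the error uniform by interpolation in $1/n$. The idea of turning a rough bound into an expansion in this way is borrowed from the polynomial method of Chen, Garza-Vargas, Tropp, and van Handel~\cite{CGTV} for random matrices.

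\begin{lemma}\label{lem_fixed}
Fix $p$, $\mu$, $w$, and $K\ge4$. Then $b_n=-\beta/n^2+o(n^{-2})$ as $n\to\infty$.
\end{lemma}

\begin{IEEEproof}
In this proof, constants may depend on the model. Put $\delta=n^{-0.45}$. Lemma~\ref{lem_exp} gives $\norm{b_n}=O(\delta)$. Let $\Omega$ be the event on which $\norm Y\le\delta$, $\norm R\le n^{-2.4}$, and the empirical frequency of every set $a$ is within $\delta$ of its probability. By Lemma~\ref{lem_exp} and Bernstein's inequality, $\P(\Omega^c)=O(n^{-3})$. The origin is interior to $\mathcal C$. So for large $n$, Lemma~\ref{lem_loc}(a) applies on $\Omega$ with $y=Y$ and $r=n^{-1/3}$, and it yields
\[
\nabla L(\widehat t)=0,\qquad \widehat t=Y+b_n+O(n^{-1/3}\norm{b_n}+n^{-2.4})=O(\delta).
\]
Both $\widehat t$ and $Y$ are bounded, and $\E Y=0$. Hence $\E\widehat t=b_n+o(\norm{b_n})+o(n^{-2})$. It suffices to show that $\E\widehat t=-\beta/n^2+o(n^{-2})$.

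For small $t$, let $s_t=Z/(1+Z^\T t)$ and $H_t=\E(s_tZ^\T)$. Since $s_t=Z-s_tZ^\T t$, we have $\E s_t=-H_tt$, and so $\Pi^\perp s_t=s_t+H_t(t-Z)$. With $\psi_t=H_t^{-1}\Pi^\perp s_t$, the likelihood equation $\P_ns_{\widehat t}=0$ becomes
\begin{equation}\label{eq_fix}
\widehat t=\bar Z+\P_n\psi_{\widehat t}.
\end{equation}
Let $z_i$ denote the $i$-th coordinate of $Z$, let $T_{ijk}=\E z_iz_jz_k$, and sum over repeated indices. Then
\begin{equation}\label{eq_G}
G_{ij}=z_iz_j-(I_d)_{ij}-T_{ijl}z_l,
\end{equation}
and $(H_t^{-1})_{il}=(I_d)_{il}+T_{ijl}t_j+O(\norm t^2)$. Consequently,
\[
\psi_t=-Gt+\Gamma[t,t]+\Lambda[t,t,t]+O(\norm t^4),
\]
where $\Lambda$ is a trilinear map, $\Gamma[x,y]_i=\Gamma_{ijk}x_jy_k$, and
\[
\Gamma_{ijk}=\Pi^\perp(z_iz_jz_k)-\tfrac12(T_{ijl}G_{lk}+T_{ikl}G_{lj}).
\]
All entries of $G$, $\Gamma$, $\Lambda$, and the Taylor remainder are orthogonal to $V$. In particular they are centered. On $\Omega$, the sample means $\bar G,\bar\Gamma,\bar\Lambda$ are therefore $O(\delta)$, and that of the remainder is $O(\delta\norm t^4)$. Iterating~\eqref{eq_fix} gives, on $\Omega$,
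\begin{align}
\widehat t={}&\bar Z-\bar G\bar Z+\bigl\{\bar G^2\bar Z+\bar\Gamma[\bar Z,\bar Z]\bigr\}\nonumber\\
&+\bigl\{-\bar G^3\bar Z-\bar G\,\bar\Gamma[\bar Z,\bar Z]-2\bar\Gamma[\bar Z,\bar G\bar Z]+\bar\Lambda[\bar Z,\bar Z,\bar Z]\bigr\}+O(\delta^5).\label{eq_four}
\end{align}

We need two other expressions for $\beta_i=\E(G_{ij}G_{jk}z_k)$. Substitute~\eqref{eq_G} for the first factor or for the second factor, and use $\E(z_lz_kh)=\E(G_{lk}h)$ for $h\perp V$. This gives, respectively,
\begin{align*}
\beta_i&=\E(z_iz_jz_kG_{jk})-T_{ijl}\E(G_{lk}G_{jk})=\E(\Gamma_{ijk}G_{jk}),\\
\beta_i&=\E(G_{ij}z_jz_kz_k)-T_{jkl}\E(G_{ij}G_{lk})=\E(G_{ij}\Gamma_{jkk}).
\end{align*}

For bounded centered variables, $\E(\bar g_1\bar g_2)=\E(g_1g_2)/n$ and $\E(\bar g_1\bar g_2\bar g_3)=\E(g_1g_2g_3)/n^2$. Also, $n^2\E(\bar g_1\bar g_2\bar g_3\bar g_4)$ is the sum of the products of covariances over the three pairings, plus $O(1/n)$. Recall that $Z$ is uncorrelated with $G$, $\Gamma$, and $\Lambda$. So the first two terms of~\eqref{eq_four} have mean zero. The $i$-th coordinate of the first brace has mean
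\[
n^{-2}\{\beta_i+\E(\Gamma_{ijk}z_jz_k)\}=2\beta_i/n^2 .
\]
In the second brace, only pairings that match $\bar Z$ with $\bar Z$ contribute. Its $i$-th coordinate has mean
\[
-n^{-2}\{\E(G_{ij}\Gamma_{jkk})+2\E(\Gamma_{ijk}G_{jk})\}+O(n^{-3})=-3\beta_i/n^2+O(n^{-3}).
\]
Finally, $\delta^5=o(n^{-2})$, and $\Omega^c$ contributes $O(n^{-3})$ by boundedness.
\end{IEEEproof}

\begin{lemma}\label{lem_bias}
For every model, every $K\ge4$, every $\eta>0$, and every $n\ge\lambda$,
\[
\norm{b_n+\beta/n^2}\le C_{K,\eta}\sqrt d\,\lambda^{5/2+\eta}/n^3,\qquad \norm\beta^2\le d\lambda^3 .
\]
\end{lemma}

\begin{IEEEproof}
Keep the model fixed and vary the sample size. For bounded functions $g_1,\ldots,g_r$ and every $n\ge1$,
\[
\E\prod_{s=1}^r\P_ng_s=\sum_{\pi}\frac{n(n-1)\cdots(n-|\pi|+1)}{n^r}\prod_{P\in\pi}\E\prod_{s\in P}g_s,
\]
where $\pi$ runs over the partitions of $[r]$. This is a polynomial in $1/n$ of degree less than $r$. By induction in~\eqref{eq_rec}, each coordinate of $W_k$ and $Y_k$ is a polynomial in $1/n$ and the sample moments of $Z$. Its degree is bounded in terms of $k$, and its coefficients do not depend on $n$. Hence
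\[
b_n=\sum_{j=0}^Jc_jn^{-j}\qquad\text{for all }n\ge1,
\]
where $J\ge3$ depends only on $K$ and the vectors $c_j$ do not depend on $n$. Lemma~\ref{lem_fixed} gives $c_0=c_1=0$ and $c_2=-\beta$.

Let $N=\lceil\lambda\rceil$. Apply the bound on $\norm{W_k}$ in Lemma~\ref{lem_exp} at the sample sizes $N,2N,\ldots,(J+1)N$. It shows that the polynomial $x\mapsto\sum_jc_jN^{-j}x^j$ has norm at most $C\lambda^\eta\sqrt{d/\lambda}$ at $x=1,\frac12,\ldots,\frac1{J+1}$. By Lagrange interpolation, its coefficients obey the same bound with a larger constant, depending only on $K$ and $\eta$. Thus $\norm{c_j}\le C\sqrt d\,\lambda^{j-1/2+\eta}$. Summing $\norm{c_j}n^{-j}$ over $3\le j\le J$ and using $\lambda\le n$ proves the first claim.

For the second claim, $\Pi^\perp$ is a contraction. For a unit vector $u$, with $\norm\cdot_F$ the Frobenius norm,
\[
\E\norm{Gu}^2\le\E\norm{ZZ^\T u}^2\le\lambda,\qquad
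\E\norm{GZ}^2\le\lambda\E\norm G_F^2\le\lambda\E\norm Z^4\le d\lambda^2 .
\]
Now apply the Cauchy--Schwarz inequality to $u^\T\beta=\E[(Gu)^\T GZ]$.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm_main} and Its Corollaries}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
Take $K=\lceil4/\gamma\rceil$. Lemma~\ref{lem_bias} gives~\eqref{eq_bias}. Let $e_j=v_j/\norm{v_j}$. Since $\eps\le n^{-\gamma/2}$ and $p\le n+1$, Lemma~\ref{lem_exp} shows that, with probability tending to one,
\begin{equation}\label{eq_good}
\norm\Xi+\max_i|Z_i^\T Y|\le n^{-\gamma/4},\qquad \norm R\le n^{-2},\qquad \sqrt n\max_j|e_j^\T(Y-\bar Z)|\le1 .
\end{equation}
It also shows that $\sqrt n\,u^\T(Y-\bar Z)\to0$ in $L_2$, uniformly over deterministic unit vectors $u$. By~\eqref{eq_BE},
\begin{equation}\label{eq_Ynormal}
\sup_{\norm u=1}\sup_x\bigl|\P(\sqrt n\,u^\T Y\le x)-\Phi(x)\bigr|\to0 .
\end{equation}

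We next check feasibility. Put $x_j=\sqrt{n/\kappa_j}$. Assumption~\ref{as_bd} implies $\min_jx_j\to\infty$. Choose $s\in(\sqrt{2c},1)$. Bernstein's inequality gives $\P(\sqrt n\,e_j^\T\bar Z\le-x)\le2\exp(-x^2/(2+\eps x))$. Use this with $x=\min(sx_j,\ln n)$. As $\eps\ln n\to0$, for large $n$,
\[
\sum_j\P(\sqrt n\,e_j^\T\bar Z\le-sx_j)\le2\sum_j\exp(-cx_j^2)+2p\exp(-(\ln n)^2/3)\to0 .
\]
Fix $C_0>0$ and let $r=C_0/\sqrt n$. Since $v_j=\sqrt n\,e_j/x_j$, with probability tending to one we have
\[
v_j^\T(Y+h)\ge-s-(1+C_0)/x_j>-1\qquad\text{for all }j\text{ and all }\norm h\le r .
\]
On this event and~\eqref{eq_good}, Lemma~\ref{lem_loc} applies with $y=Y$, $g=b_n+R$, and $\omega\le n^{-\gamma/4}+C_0\eps\to0$.

In case (i), choose $C_0$ so large that $\norm{b_n}+n^{-2}<r/4$. Lemma~\ref{lem_loc}(a) gives $\sqrt n\norm{\widehat t-Y-b_n}\to0$ in probability. The claim follows from~\eqref{eq_Ynormal}.

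In case (ii), let $u=b_n/\norm{b_n}$. On the same event, $\norm{\widehat t-Y}\le4\sqrt\lambda$ by~\eqref{eq_diam}. Lemma~\ref{lem_loc}(b) then gives
\[
u^\T(\widehat t-Y)\ge r-\frac{r^2+n^{-2}(r+4\sqrt\lambda)}{\norm{b_n}}=\frac{C_0-o(1)}{\sqrt n}.
\]
The constant $C_0$ is arbitrary, and $\sqrt n\,u^\T Y$ is tight by~\eqref{eq_Ynormal}. Hence $\sqrt n\,u^\T\widehat t\to\infty$ in probability.

Both arguments apply along subsequences. Every subsequence has a further one on which (i) or (ii) applies, and $\sup_x|\Phi(x-b)-\Phi(x)|=2\Phi(|b|/2)-1$. This proves~\eqref{eq_D}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor_main}]
By Lemma~\ref{lem_bias},
\[
\sqrt n\norm{b_n}\le(d\lambda^3/n^3)^{1/2}(1+C\lambda^{1+\eta}/n).
\]
The last factor is bounded for small $\eta$, which proves (a). If $\gamma>1/6$ and $\eta$ is small, then $\sqrt n\norm{b_n+\beta/n^2}\le C\lambda^{3+\eta}n^{-5/2}\to0$, which proves (b). Finally, $d\le\lambda\le\kappa=o(n^{3/4})$ implies Assumptions~\ref{as_lev} and~\ref{as_bd} and the condition in (a).
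\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor_unif}]
Counting sets gives $\sum_a\mu_a\one_a\one_a^\T=(1-q)I_p+q\one\one^\T$, where $q=(2^{p-2}-p+1)/(2^{p-1}-p-1)\le1/2$. Since $w(a)\le1$, we get $M(w)\succeq I_p/2$, and so $\kappa\le2p^2/c_0^2$. Along sample sizes with $n\ge p^3$, Corollary~\ref{cor_main}(c) applies.

Along the other sample sizes, $p\to\infty$. Let $\pi$ be the probability that $|A|\notin[p/4,3p/4]$ given $X=j$. It does not depend on $j$, and a binomial tail bound shows that it is exponentially small in $p$. Define a design $\mu'$ by $\mu_a'=\mu_a/(1-\pi)$ for $p/4\le|a|\le3p/4$, and $\mu'_a=0$ otherwise. Primes will refer to this design. Samples from the two designs can be coupled to agree with probability at least $1-n\pi\to1$, and then the two likelihoods have the same maximizers.

The matrix $M(w)-(1-\pi)M'(w)$ is positive semidefinite, with trace at most $p^2\pi/c_0\to0$. Hence $(1-o(1))M(w)\preceq M'(w)\preceq(1+o(1))M(w)$. It follows that $\sigma_f'/\sigma_f\to1$ uniformly in $f$, and that $\Sigma'\preceq3I_p$ for large $n$. Therefore $\kappa'=O(p^2)$ and $\lambda'\le\max_{|a|\ge p/4}3|a|/w(a)^2=O(p)$. As $p^2\ln p=o(n)$, Corollary~\ref{cor_main}(a) applies to $\mu'$, and the conclusion transfers to $\mu$.
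\end{IEEEproof}

\section{Proof of Theorem~\ref{thm_sharp}}

The six pairs form a connected graph containing a triangle, so their indicator vectors span $\R^5$ and Assumption~\ref{as_id} holds. Let $M_0$ be the matrix $M(w)$ for one family. For $k$ families, $M(w)$ is block diagonal with blocks $kM_0$. By~\eqref{eq_Sigma}, $1+\kappa=25k\max_j(M_0^{-1})_{jj}$. Hence $p-1\le\lambda\le\kappa=O(p)$.

Let the vector $\xi$ list any orthonormal basis of $V$. Put $\widetilde G=\Pi^\perp(\xi\xi^\T)$ and $\widetilde\beta=\E(\widetilde G^2\xi)$. An orthogonal change of basis leaves $\norm{\widetilde\beta}$ unchanged. The choice $\xi=(1,Z)$ gives $\widetilde G=\mathrm{diag}(0,G)$ and $\widetilde\beta=(0,\beta)$. So $\norm\beta=\norm{\widetilde\beta}$ for every basis.

\textit{One family.} List functions by their values on the six pairs, in the order of Example~\ref{ex}. The law of $A$ is $(1,3,1,1,2,2)/10$. Let
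\[
r=(3,1,-3,-3,0,0),\qquad h=(4,-2,1,1,0,0),\qquad\text{so that}\quad \E r^2=\E h^2=3 .
\]
We have $\sum_a\mu_ar(a)\one_a=0$, so $r$ spans the one-dimensional space $V^\perp$. Thus $\Pi^\perp g=r\,\E(rg)/3$. With $Q=\E(r\xi\xi^\T)$, we get $\widetilde G=rQ/3$ and $\widetilde\beta=Q^2\E(r^2\xi)/9$. In the basis $\xi$, the vector $\E(r^2\xi)$ represents $\Pi(r^2)$, and $Q$ represents the map $g\mapsto\Pi(rg)$ on $V$. From $\E r^3=-12/5$, $\E r^4=123/5$, and $\E(r^2h)=24/5$, we find
\[
\Pi(r^2)=r^2+\tfrac45r,\qquad
\Pi\bigl(r^3+\tfrac45r^2\bigr)=r^3+\tfrac45r^2-\tfrac{189}{25}r=\tfrac{72}{25}h,\qquad
\Pi(rh)=rh-\tfrac85r=\tfrac95h .
\]
Therefore $\norm\beta=\frac19\cdot\frac{72}{25}\cdot\frac95\sqrt3=72\sqrt3/125$.

\textit{Many families.} The space $V$ is the direct sum of $k$ copies of the space for one family, and each family has probability $1/k$. An orthonormal basis consists of the $k$ copies of $\sqrt k\,\xi$, each extended by zero outside its family. When $A$ lies in a given family, $\widetilde G$ has a single nonzero diagonal block, equal to $k$ times its one-family value. Each of the $k$ blocks of $\widetilde\beta$ is therefore $k^{-1}\cdot k^2\cdot\sqrt k$ times the one-family vector. Hence $\norm\beta=k^2\cdot72\sqrt3/125=72\sqrt3\,p^2/3125$.

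If $p\le n^{1-\gamma}$, then Assumption~\ref{as_lev} holds with $\gamma/2$ in place of $\gamma$, and Assumption~\ref{as_bd} holds. By~\eqref{eq_bias} with a small $\eta$,
\[
\sqrt n\norm{b_n}=\frac{\norm\beta}{n^{3/2}}\bigl(1+O(p^{1+\eta}/n)\bigr)\to\frac{72\sqrt3}{3125}\,s^2 .
\]
The result follows from~\eqref{eq_D}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm_one}}

For every positive $y$, the definitions give $\E\phi_y(A)=w$. Also, $\one^\T\phi_y(a)=1$ because $M(y)^{-1}\one=y$. If $w\le y\le\rho w$ coordinatewise, then
\begin{equation}\label{eq_var}
\E\phi_y\phi_y^\T=M(y)^{-1}\Bigl(\sum_a\frac{\mu_aw(a)\one_a\one_a^\T}{y(a)^2}\Bigr)M(y)^{-1}\preceq M(y)^{-1}\preceq\rho M(w)^{-1}.
\end{equation}
By~\eqref{eq_Sigma}, $(M(w)^{-1})_{jj}=(1+\kappa_j)w_j^2$. Summing the inequality $x(a)^2/w(a)\le\sum_{j\in a}x_j^2/w_j$ with weights $\mu_a$ gives $M(w)\preceq\mathrm{diag}(w)^{-1}$. Hence $1/w_j\le1+\kappa$ for all $j$.

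\textit{The starting point.} Let $\rho_s=\max_jy_j^{(s)}/w_j$. Initially $y^{(m)}\ge w$, and $\rho_m\le1+\kappa\le n$ for large $n$. Condition on the stages before stage $s$, and suppose that $y^{(s)}\ge w$. Let $r_j$ be the last term in~\eqref{eq_update}. By~\eqref{eq_var} and Chebyshev's inequality, each group mean differs from $w_j$ by more than $r_j$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-g/8}\le n^{-3}$. If this happens for no $j$, then $w_j\le y_j^{(s-1)}\le w_j+2r_j$ for all $j$. Since $n_s\ge n/(10gs^2)$ for large $n$, we then have
\[
\rho_{s-1}\le1+4\sqrt{\rho_s(1+\kappa)/n_s}\le1+s\sqrt{\zeta\rho_s},\qquad \zeta=\frac{160g(1+\kappa)}n\to0 .
\]
These bounds hold at all stages with probability at least $1-mpn^{-3}\to1$. Once $\zeta\le1$, they imply $\rho_{s-1}\le2s\sqrt{\rho_s}$, so
\[
\ln\rho_1\le\sum_{s\ge2}2^{2-s}\ln(2s)+2^{1-m}\ln n\le C
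\]
for an absolute constant $C$. Thus, with probability tending to one, the vector $y=y^{(0)}$ from each half satisfies $w\le y\le\rho w$, where $\rho=1+\sqrt{\zeta e^C}\to1$.

\textit{Normality.} Since $\one^\T\widetilde w=1$ and $\Sigma\one=0$, we may assume that $f^\T w=0$. Then~\eqref{eq_Sigma} gives $\sigma_f^2=f^\T M(w)^{-1}f$ and $f^\T\phi_w(A)=\sigma_fu_f^\T Z$. Direct calculation shows that $\E\phi_y\phi_w^\T=M(w)^{-1}$ for every positive $y$. For $w\le y\le\rho w$, the variable $f^\T(\phi_y-\phi_w)$ is centered, and by~\eqref{eq_var},
\[
\E\{f^\T(\phi_y-\phi_w)\}^2=\E(f^\T\phi_y)^2-\sigma_f^2\le(\rho-1)\sigma_f^2 .
\]
Apply Chebyshev's inequality to each half, conditionally on the other half. We obtain $S_f(\widetilde w)-\sqrt n\,u_f^\T\bar Z\to0$ in probability, at a rate that does not depend on $f$. Since $\lambda\le\kappa=o(n)$, \eqref{eq_BE} gives $D_n(\widetilde w)\to0$.

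\textit{Relative error.} By~\eqref{eq_var} and positive definiteness, $|(M(y)^{-1})_{jl}|\le\rho(1+\kappa)w_jw_l$. So the $j$-th coordinate of $\phi_y$, divided by $w_j$, has absolute value and second moment at most $\rho(1+\kappa)$. For fixed $\delta\in(0,1)$, apply Bernstein's inequality conditionally to each half. With an absolute constant $c_1>0$,
\[
\P\Bigl(\max_j|\widetilde w_j/w_j-1|>\delta\Bigr)\le4p\exp\Bigl(-\frac{c_1\delta^2n}{1+\kappa}\Bigr)+o(1)\to0 .
\]
Together with $\one^\T\widetilde w=1$, this also gives $\P(\widetilde w\in\mathcal K)\to1$. \hfill$\blacksquare$

\end{document}
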